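\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\DSBS}{DSBS}
\DeclareMathOperator{\Bern}{Bernoulli}
\newcommand{\probP}{\mathsf{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\party}[1]{\mathsf{#1}}
\newcommand{\Div}{\mathsf{D}}
\newcommand{\Ds}{D_\star}
\newcommand{\barE}{\bar{E}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\title{Bounded-Degree Codes Are Suboptimal for Binary Distributed\\ Hypothesis Testing Unless Compression Is Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

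\begin{abstract}
Two agents observe the components of a doubly symmetric binary source and describe them at a common rate to a decision maker, who tests between two correlations in $(-1,1)$. For correlations of opposite signs, linear encoders are known to do no better than truncation. We ask what can be gained from encoders of higher degree over $\bbF_2$, as measured by the Stein exponent with vanishing type-I error. Our results hold for correlations of any signs, at every positive rate at which the exponent of the uncompressed problem is out of reach; for opposite signs, this is every rate in $(0,1)$. We show that (1) quadratic maps followed by lossless compression beat all linear codes, and for testing against independence the whole encoder can be quadratic; but (2) no bounded degree is enough. If even one of the two encoders has degree at most $d$, the exponent falls short of the optimum by at least $e^{-Cd^2}$, where $C$ depends only on the correlations and the rate. The proof does not use the value of the optimum. It improves the given code directly, by means of an entropy inequality for polynomial maps of noisy inputs.
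\end{abstract}

\section{Introduction}\label{sec: intro}

Consider distributed hypothesis testing (DHT) with two agents $\party{A}$ and $\party{B}$, who observe uniformly distributed binary vectors $X^n$ and $Y^n$. Under hypothesis $\hyp=i\in\{0,1\}$, the pairs $(X_j,Y_j)$ are i.i.d.\ and disagree with probability $p_i$. The agents send messages $g(X^n)$ and $h(Y^n)$, each of rate at most $R$, from which a decision maker $\party{C}$ must guess $\hyp$. We write $E(R)$ for the best Stein exponent of this test.

The classical codes for DHT are based on random quantization~\cite{AC86,Han87}, and no single-letter formula for $E(R)$ is available in general; see the survey~\cite{HA98}. Linear codes are a much simpler alternative. Haim and Kochman~\cite{HK18} showed that they perform well for $p_0<p_1<\frac12$, where at high rates they lose nothing to the co-located test that sees $X^n$ and $Y^n$ in full. Girish, Cung and Telatar~\cite{GCT26} found a very different behavior when $p_1=1-p_0$ or one of the $p_i$ is $\frac12$. There, no linear code improves on truncation, which they compared with Han's quantization scheme to conclude that linear codes are suboptimal for testing against independence. They have since proved that truncation is the best linear code for all correlations of opposite signs~\cite{CGT26}. Similar limits on linear encoders are known in lossy compression~\cite{Anc78,Wu26}.

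In this paper, we ask how far the two conclusions of~\cite{GCT26} extend beyond linear maps. Every encoder is a polynomial map over $\bbF_2$, so the degree interpolates between linear and arbitrary codes. We find that the optimality of truncation ends at degree one, whereas the suboptimality persists at every degree. Let $p_0\neq p_1$ lie in $(0,1)$, and let $R>0$ be a rate at which compression is not free, i.e., $E(R)$ is less than the co-located exponent. In particular, we prove the following.
\begin{itemize}
\item[1.] A quadratic map followed by lossless compression achieves a strictly larger exponent than the best linear code. For testing against independence, the entire encoder can be taken to be quadratic (Theorem~\ref{thm: quad}).
\item[2.] If $g$ has degree at most $d$, then observing its uniform input through a binary symmetric channel of sufficiently small crossover probability $\alpha$ leaves a fraction $\Omega\big(\alpha\log\frac1\alpha\big/(d^2\log\log\frac1\alpha)\big)$ of the entropy of its output unresolved, uniformly in $n$ (Theorem~\ref{thm: noise}).
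\item[3.] Every code in which at least one encoder has degree at most $d$ has exponent at most $E(R)-e^{-Cd^2}$, with $C=C(p_0,p_1,R)$. This remains true if the messages may be losslessly compressed afterwards (Theorem~\ref{thm: main}).
\end{itemize}

The third statement is our main result. The method of~\cite{GCT26} is to identify the best code in the class and then use the fact that Han's exponent has zero slope at $R=1$, while that of truncation does not. Neither step is available for $d\geq2$: we do not know the best code, and the quadratic codes above already have zero slope at $R=1$. We instead improve an arbitrary code of degree $d$. Adding noise of level $\alpha$ at the input of the encoder makes its output cheaper to describe, and by the second statement the saving is an arbitrarily large multiple of $\alpha$. Public randomness then restores the null distribution exactly, so that the exponent drops by only $O(\alpha)$.

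The use of public randomness to shift a correlation is due to Hadar, Liu, Polyanskiy and Shayevitz~\cite{HLPS19}. Our algebraic tool, Lemma~\ref{lem: level1}, is a version for systems of equations of the $O(d)$ bound on the level-one Fourier mass of a single polynomial~\cite{CHLT19}. Its proof combines the dimension argument of Smolensky~\cite{Smo93} with the random linear combinations of Razborov~\cite{Raz87}.

\section{Preliminaries and Problem Setup}\label{sec: prelims}

We write $(X,Y)\sim\DSBS(p)$ if $X$ and $Y$ are uniform bits with $\Pr\{X\ne Y\}=p$. Throughout, $p_0\ne p_1$ lie in $(0,1)$, the correlations are $\rho_i=1-2p_i$, and $\probP^i_{X^nY^n}=\DSBS(p_i)^{\otimes n}$. We use $h_2$ and $d_2$ for the binary entropy and divergence, $a*b=a(1-b)+b(1-a)$, and $|x|$ for the Hamming weight. The symbol $\log$ is to base $2$, and information is measured in bits except in Section~\ref{sec: noise}.

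\subsection{Codes, degrees and exponents}

A code is a pair $(g,h)$ of maps from $\{0,1\}^n$ to binary vectors. It has rate at most $R$ if each map takes at most $2^{nR}$ values. A map has \emph{degree at most $d$}, for an integer $d\ge1$, if each output bit is a polynomial of degree at most $d$ over $\bbF_2$. A code has degree at most $d$ if both of its maps do.

Let $e_1=\probP^0(\hat\hyp=1)$ and $e_2=\probP^1(\hat\hyp=0)$ be the error probabilities of a decision rule $\hat\hyp$. Then $E(R)$ is the supremum of $\liminf-\frac1n\log e_2$ over sequences of codes of rate at most $R$ and decision rules with $e_1\to0$. (We let $e_1$ vanish, whereas~\cite{GCT26} bound it by a constant.) Restricting to codes of degree at most $d$ defines $E_d(R)$, so $E_1$ is the exponent of linear codes. The co-located exponent is $\Ds=d_2(p_0\,\|\,p_1)=E(1)$. Put
\[
\Div(g,h)=D\big(\probP^0_{g(X^n),h(Y^n)}\,\big\|\,\probP^1_{g(X^n),h(Y^n)}\big).
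\]
Data processing gives $\Div(g,h)\ge(1-e_1)\log(1/e_2)-1$, and by Stein's lemma, repeated use of $(g,h)$ achieves the exponent $\Div(g,h)/n$. Hence, as in~\cite{AC86}, $E(R)$ and $E_d(R)$ are the suprema of $\Div(g,h)/n$ over all $n$ and all codes in the respective class. Since every map on $n$ bits has degree at most $n$, it follows that $E_d(R)\to E(R)$ as $d\to\infty$.

The output of a nonlinear map need not be uniform on its range, and may benefit from lossless compression. To allow for this, we define
\[
\barE_d(R)=\sup\Big\{\tfrac1n\Div(g,h):\ n\geq1,\ \deg g,\deg h\le d,\ \ H(g(X^n)),\,H(h(Y^n))\le nR\Big\}.
\]
Running codes side by side does not raise the degree, so $E$, $E_d$ and $\barE_d$ are all concave on $[0,1]$. We use random quantization in the following form.

\begin{fact}[Han's scheme with time sharing]\label{fact: han}
Let $W$ be independent of $(X^n,Y^n)$ and of the hypothesis. Let $U$ and $V$ be produced from $(X^n,W)$ and $(Y^n,W)$ by independent channels that do not depend on the hypothesis, with all alphabets finite. If $R>0$ and $I(U;X^n\mid W)+I(V;Y^n\mid W)\le 2nR$, then
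\[
E(R)\ge\tfrac1nD\big(\probP^0_{UVW}\,\|\,\probP^1_{UVW}\big)\ge\tfrac1nD\big(\probP^0_{UV}\,\|\,\probP^1_{UV}\big).
\]
\end{fact}

Indeed, treat blocks of length $n$ as letters and suppose first that $W$ is constant. Han's theorem~\cite{Han87,HA98} states that rates above $I(U;X^n)$ and $I(V;Y^n)$ suffice for the exponent $\min D(\pi\,\|\,\probP^1_{UX^nY^nV})$, where $\pi$ agrees with $\probP^0$ on the $UX^n$, $VY^n$ and $UV$ marginals. This is at least $D(\probP^0_{UV}\,\|\,\probP^1_{UV})$. The fact follows by time sharing over the values of $W$, and by exchanging the roles of the agents on half of the blocks to equalize their rates. In particular, $E_d(R)\le\barE_d(R)\le E(R)$.

\subsection{Rates at which compression is not free}

Our main result assumes that $E(R)<\Ds$. This cannot be dropped: for $p_0<p_1<\frac12$, linear codes attain $\Ds$ as soon as $R>h_2(p_0)+\Ds$~\cite{HK18}. For the tests considered in~\cite{GCT26,CGT26}, however, the assumption always holds. We include a proof for completeness.

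\begin{proposition}[Compression is not free for opposite signs]\label{prop: notfree}
If $\rho_0\rho_1\le0$, then $E(R)<\Ds$ for every $R\in(0,1)$.
\end{proposition}
\begin{proof}
Let $(g,h)$ have rate at most $R$ and put $U=g(X^n)$, so that $H(X^n\mid U)\ge n(1-R)$. Let $Q_\theta$ be the distribution on $g^{-1}(U)$ proportional to $2^{\theta|x\oplus Y^n|}$, and let $\theta_i=\log\frac{p_i}{1-p_i}$. Under $\hyp=i$, the law of $X^n$ given $(U,Y^n)$ is $Q_{\theta_i}$. By data processing and the chain rule,
\[
n\Ds-\Div(g,h)\ \ge\ n\Ds-D\big(\probP^0_{UY^n}\,\|\,\probP^1_{UY^n}\big)\ =\ \bbE_{\probP^0}\, D(Q_{\theta_0}\,\|\,Q_{\theta_1})\eqqcolon\Gamma.
\]
It suffices to bound $\Gamma/n$ below by a positive constant that does not depend on the code.

Suppose $p_0\ne\frac12$. The map $\theta\mapsto D(Q_{\theta_0}\,\|\,Q_\theta)$ is convex with its minimum at $\theta_0$, and $0$ lies between $\theta_0$ and $\theta_1$. So $\Gamma\ge \bbE_{\probP^0} D(Q_{\theta_0}\,\|\,Q_0)=I(X^n;Y^n\mid U)$. By Mrs.\ Gerber's lemma~\cite{WZ73}, this is at least $n\big[h_2\big(p_0*h_2^{-1}(1-R)\big)-h_2(p_0)\big]$.

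Suppose $p_0=\frac12$, so $\theta_0=0\neq\theta_1$. Let $\xi_j=(-1)^{X_j}-\bbE[(-1)^{X_j}\mid U,X^{j-1}]$ and $v=\sum_j\bbE\,\xi_j^2$. The chain rule, the bound $h_2(a)\le2\sqrt{a(1-a)}$ and Cauchy--Schwarz give $v\ge n(1-R)^2$. Fix $|t|\le\frac12$ and, given $X^n$, draw independent bits $Y'_j$ with $\bbE[(-1)^{Y'_j}\mid X^n]=t\xi_j$. Each $Y'_j$ is uniform given $(U,X^{j-1},Y'^{j-1})$, so $(U,Y'^n)$ has the law that $(U,Y^n)$ has under $\probP^0$. Also, $\bbE|X^n\oplus Y'^n|=(n-tv)/2$, and $I(X^n;Y'^n\mid U)\le t^2v$ because $1-h_2(a)\le(1-2a)^2$. The Donsker--Varadhan inequality gives
\[
\Gamma=\bbE\log\sum_xQ_0(x)\,2^{\theta_1|x\oplus Y'^n|}-\frac{n\theta_1}2\ \ge\ \theta_1\bbE|X^n\oplus Y'^n|-I(X^n;Y'^n\mid U)-\frac{n\theta_1}2\ \ge\ v\Big(-\frac{\theta_1t}2-t^2\Big),
\]
and we take $t$ small and of sign opposite to $\theta_1$.
\end{proof}

\section{Improving on linear codes}\label{sec: quad}

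We first show that degree two already gives an advantage. The building block is the map that lists all pairwise products of $m\geq2$ bits,
\[
q(u)=(u_au_b)_{1\le a<b\le m}.
\]
If $|u|\ge2$, then $q(u)$ determines $u$. The other $m+1$ inputs, which form a Hamming ball of radius one, are all sent to zero. Thus $q$ rarely discards anything, but when it does, it saves $\log(m+1)$ bits by confusing inputs that differ in at most two places.

\begin{theorem}[Quadratic codes beat linear codes]\label{thm: quad}
Let $p_0\ne p_1$ lie in $(0,1)$, and let $R\in(0,1)$ satisfy $E_1(R)<\Ds$. Then $\barE_2(R)>E_1(R)$. If moreover $p_1=\frac12$, then $E_2(R)=\barE_2(R)>E_1(R)$.
\end{theorem}
\begin{proof}
By~\cite[Theorem~1]{GCT26}, $E_1(R)$ is approached by codes in which both agents use the same $k\times n$ matrix $G$ of rank $k\le nR$. After row reduction, every unit vector of length $k$ is a column of $G$. After repeating the code, $m$ divides $k$. Split the output of $G$ into $k/m$ groups of $m$ bits and apply $q$ to each group. This defines a quadratic map $g$.

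The vectors $U=GX^n$ and $V=GY^n$ are each uniform, so a given group has weight at most one with probability $\beta=(m+1)2^{-m}$. Hence
\[
H(g(X^n))=k(1-\delta),\qquad\text{where }\ \delta=\frac{\beta\log(m+1)}m.
\]
Flipping one bit of $x^n$ or $y^n$ multiplies $\probP^i(x^n,y^n)$ by $(p_i/(1-p_i))^{\pm1}$. Since $G$ contains all unit columns, flipping one bit of $u$ or $v$ therefore changes $\log\big(\probP^0_{UV}(u,v)/\probP^1_{UV}(u,v)\big)$ by at most
\[
\lambda=\Big|\log\frac{p_0}{1-p_0}\Big|+\Big|\log\frac{p_1}{1-p_1}\Big|.
\]
The likelihood ratio of $(g(X^n),g(Y^n))$ is a weighted average of the likelihood ratios of the pairs $(u,v)$ that are merged with $(U,V)$. These pairs differ from $(U,V)$ in at most two places in each group of weight at most one, and nowhere else. The expected number of such groups is $2\beta k/m$, so $\Div(g,g)\ge\Div(G,G)-4\lambda\beta k/m$. Taking the supremum over $G$,
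\begin{equation}\label{eqn: quad}
\barE_2\big((1-\delta)R\big)\ \ge\ E_1(R)-\frac{4\lambda\,\delta R}{\log(m+1)}.
\end{equation}
Now $R$ is a convex combination of $(1-\delta)R$ and $1$ that puts weight at least $\delta R$ on $1$, and $\barE_2(1)=\Ds$. By concavity,
\[
\barE_2(R)\ \ge\ E_1(R)+\delta R\Big(\Ds-E_1(R)-\frac{4\lambda}{\log(m+1)}\Big),
\]
which exceeds $E_1(R)$ for large $m$.

Finally, let $p_1=\frac12$. Then $\Div(g,h)$ is the mutual information between the messages under $\probP^0$. Take $s$ copies of a quadratic code whose messages have entropy at most $nR$. By the source coding theorem for linear encoders, each agent can apply a linear map with $snR+o(s)$ rows to its $s$ messages so that they remain recoverable with probability $1-o(1)$. The composed encoders are quadratic, and by Fano's inequality the mutual information drops by $o(s)$. Appending $o(s)$ unused samples brings the rate back to $R$. Letting $s\to\infty$ gives $E_2(R)\ge\barE_2(R)$.
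\end{proof}

By Proposition~\ref{prop: notfree}, truncation is thus not the best quadratic code for testing against independence, for any $p_0\in(0,1)\setminus\{\frac12\}$ and any $R\in(0,1)$. Merging balls of radius one is also what quantization to a Hamming code does, as in the counterexample of Chandar and Tchamkerten~\cite{CT14}. That map has degree $\log(m+1)$; merging only one ball brings the degree down to two.

Note that \eqref{eqn: quad} is also valid at $R=1$. Letting $m\to\infty$, it shows that $\barE_2$ has zero slope there. A comparison of slopes at $R=1$ therefore cannot separate these codes from optimal ones, and we need a different property of low-degree maps.

\section{Entropy of polynomial maps under noise}\label{sec: noise}

In this section we drop the superscript $n$ from vectors, and measure all entropies and divergences, including $h_2$ and $d_2$, in nats. Let $X$ be uniform and let $N\sim\Bern(\alpha)^{\otimes n}$ be independent of $X$. If $g$ is truncation, then $H(g(X)\mid X\oplus N)$ is of order $\alpha\ln(1/\alpha)\,H(g(X))$. If $g$ is a good quantizer of fixed rate in $(0,1)$ and large blocklength, it is only of order $\alpha\,H(g(X))$. We show that maps of bounded degree behave almost like truncation.

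\begin{theorem}[Low-degree maps are sensitive to noise]\label{thm: noise}
There is an absolute constant $C_0\geq1$ such that for every $n$, every map $g$ on $\{0,1\}^n$ of degree at most $d$, every $K\ge2$ and every $0<\alpha\le\exp(-C_0\,d^2K\ln K)$,
\[
H\big(g(X)\mid X\oplus N\big)\ \ge\ K\alpha\,H(g(X)).
\]
\end{theorem}

For $\alpha\le e^{-2C_0d^2}$, taking $K$ as large as allowed gives the bound stated in Section~\ref{sec: intro}. Truncation shows that its dependence on $\alpha$ is optimal up to the factor $\log\log\frac1\alpha$.

Call a nonempty set $A\subseteq\{0,1\}^n$ a \emph{$d$-variety} if it is the set of common zeros of any number of polynomials of degree at most $d$. The cells $g^{-1}(u)$ are $d$-varieties. So are translates and Cartesian powers of $d$-varieties, and their nonempty sections obtained by fixing some coordinates. The next three lemmas show that conditioning a product distribution on a $d$-variety cannot accurately imitate a moderate change of its biases.

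\begin{lemma}[Total bias of a variety]\label{lem: level1}
If $Z$ is uniform on a $d$-variety $A\subseteq\{0,1\}^n$, then $\sum_j\big|\bbE(-1)^{Z_j}\big|\le d\log(2^n/|A|)$.
\end{lemma}
\begin{proof}
We first claim that if $P$ is a polynomial of degree at most $r$ in $n$ variables and $Z$ is uniform on $B=\{z:P(z)=1\}\ne\emptyset$, then
\begin{equation}\label{eqn: single}
\bbE\big[n-2|Z|\big]\le r.
\end{equation}
For an integer $w$, let $\mathcal P_w\subseteq\bbF_2^B$ consist of the restrictions to $B$ of the polynomials of degree at most $w$, with $\mathcal P_w=\{0\}$ for $w<0$. For $b\in B$ with $|b|\le w$, the monomials $\prod_{j:b_j=1}z_j$ have a unitriangular matrix of values on these same points. So $\dim\mathcal P_w\ge|B|\Pr\{|Z|\le w\}$. A polynomial of degree less than $n$ sums to zero over $\{0,1\}^n$. Applied to $PQQ'$ with $\deg Q\leq w$ and $\deg Q'\leq n-r-1-w$, this shows that $\mathcal P_w$ and $\mathcal P_{n-r-1-w}$ are orthogonal in $\bbF_2^B$. Their dimensions therefore add up to at most $|B|$, and
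\[
\Pr\{|Z|\le w\}\le\Pr\{|Z|\ge n-r-w\}=\Pr\{n-r-|Z|\le w\}\quad\text{for all }w.
\]
Hence $\bbE|Z|\ge n-r-\bbE|Z|$, which is \eqref{eqn: single}.

Now let $Z$ be uniform on $A$. Translate $A$ so that every $\bbE(-1)^{Z_j}$ is nonnegative. The sum to be bounded is then $\gamma=\bbE[n-2|Z|]$. Let $k=\log(2^n/|A|)$, fix positive integers $m,t$, and take $s=\lceil km\rceil+t$ independent uniformly random linear combinations $Q_1,\dots,Q_s$ of the polynomials defining $A^m\subseteq\{0,1\}^{nm}$. Their common zero set $B$ contains $A^m$, and contains each other point with probability $2^{-s}$. For some choice, then, $|B\setminus A^m|\le2^{-t}|A|^m$. Applying \eqref{eqn: single} to $\prod_a(1+Q_a)$,
\[
(m\gamma-nm2^{-t})\,|A|^m\ \le\ \sum_{z\in B}(nm-2|z|)\ \le\ ds\,|B|\ \le\ ds\,(1+2^{-t})\,|A|^m.
\]
Divide by $m|A|^m$, let $m\to\infty$, and then let $t\to\infty$ to get $\gamma\le dk$.
\end{proof}

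For $\theta\in\mathbb R^n$, let $\mu_\theta(z)\propto e^{\theta\cdot z}$ be the product distribution with log-odds $\theta_1,\dots,\theta_n$. Its $j$th coordinate has variance $v(\theta_j)$, where $v(a)=e^a/(1+e^a)^2$. Note that $|(\ln v)'|\le1$.

\begin{lemma}[The measure of a variety varies slowly]\label{lem: biased}
Let $A$ be a $d$-variety and $F(\theta)=-\ln\mu_\theta(A)$. Then $\sum_j|\partial F/\partial\theta_j|\le2dF$.
\end{lemma}
\begin{proof}
Translating $A$, we may assume that $a_j=\mu_\theta\{z_j=1\}\le\frac12$ for all $j$. Let the random set $S$ contain each $j$ independently with probability $2a_j$, and let $Z$ be uniform on the vectors that vanish outside $S$. Then $Z\sim\mu_\theta$. Put $M=\mu_\theta(A)$ and $m_j=\Pr\{Z\in A\mid Z_j=1\}-\Pr\{Z\in A\mid Z_j=0\}$. We have
\[
\frac{\partial M}{\partial\theta_j}=a_j(1-a_j)m_j\qquad\text{and}\qquad\bbE\big[\ind\{j\in S\}\ind\{Z\in A\}(-1)^{Z_j}\big]=-a_jm_j.
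\]
Condition on $S$ in the last expectation and apply Lemma~\ref{lem: level1} to the corresponding section of $A$. With $M_S=\Pr\{Z\in A\mid S\}$, this gives
\[
\sum_j\Big|\frac{\partial M}{\partial\theta_j}\Big|\ \le\ d\,\bbE\Big[M_S\log\frac1{M_S}\Big]\ \le\ dM\log\frac1M,
\]
where the second step is Jensen's inequality. Divide by $M$ and use $1/\ln2<2$.
\end{proof}

\begin{lemma}[Distance from product distributions]\label{lem: product}
Let $A$ be a $d$-variety, $\nu=\mu_\theta(\,\cdot\mid A)$, and $L\ge1$. Let $\mu$ be any product distribution, and let $T$ be a set of coordinates on which its log-odds $\eta_j$ satisfy $|\eta_j-\theta_j|\le L$. Then
\[
D(\nu\,\|\,\mu)\ \ge\ \frac1{160\,d^2L^2}\sum_{j\in T}v(\eta_j)(\eta_j-\theta_j)^2.
\]
\end{lemma}
\begin{proof}
Under $\nu$, given the coordinates outside $T$, those in $T$ are distributed as $\mu_{\theta_T}$ conditioned on a $d$-variety. By the chain rule, we may thus assume that $T$ contains all coordinates and $\mu=\mu_\eta$.

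For $s\in[0,1]$, let $\eta^s=(1-s)\eta+s\theta$ and $\Lambda(s)=\ln\sum_z\mu_\eta(z)^{1-s}\mu_\theta(z)^s$, so that $\mu_{\eta^s}=\mu_\eta^{1-s}\mu_\theta^se^{-\Lambda(s)}$. Since $D(\nu\,\|\,\mu_\theta)=F(\theta)$,
\[
\psi(s)\coloneqq D(\nu\,\|\,\mu_{\eta^s})=(1-s)\psi(0)+sF(\theta)+\Lambda(s).
\]
H\"older's inequality gives $\mu_{\eta^s}(A)\le\mu_\theta(A)^se^{-\Lambda(s)}$, and hence $\psi(s)\le\psi(0)+F(\eta^s)$. As $\nu$ is supported on $A$, we have $F(\eta)\le\psi(0)$. Lemma~\ref{lem: biased} gives $|\frac{\mathrm d}{\mathrm ds}F(\eta^s)|\le2dL\,F(\eta^s)$. At $s_0=1/(2dL)$, we therefore have $F(\eta^{s_0})\le e\,\psi(0)$. Since $\psi\ge0$,
\[
\psi(s_0)-2\psi(s_0/2)+\psi(0)\le(2+e)\psi(0)\le5\psi(0).
\]
On the other hand, for $s\in[0,s_0]$ we have $|\eta^s_j-\eta_j|\le\frac12$, and so
\[
\psi''(s)=\Lambda''(s)=\sum_jv(\eta_j^s)(\eta_j-\theta_j)^2\ge\frac12\sum_jv(\eta_j)(\eta_j-\theta_j)^2.
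\]
The second difference above is at least $(s_0/2)^2=1/(16d^2L^2)$ times the right side, and the lemma follows.
\end{proof}

We apply Lemma~\ref{lem: product} to the posterior distribution of the noise. This gives a small gain at every noise level, and the gains add up as the level decreases.

\begin{proof}[Proof of Theorem~\ref{thm: noise}]
Let $Y=X\oplus N$. Since $X$ and $Y$ are both uniform,
\[
H(g(X)\mid Y)=H(Y\mid g(X))-H(X\mid g(X)),\qquad H(g(X))=n\ln2-H(X\mid g(X)).
\]
It is therefore enough to work in one cell of $g$ at a time. From now on, let $X$ be uniform on a $d$-variety $A$, and put
\[
k=n\ln2-H(X),\qquad\phi(\alpha)=H(Y)-H(X)=I(N;Y).
\]
We show that $\phi(\alpha_0)<K\alpha_0k$ implies $\ln(1/\alpha_0)<C_0\,d^2K\ln K$.

\paragraph{A differential identity.}
Let $\alpha\in(0,\frac12)$. Given $Y=y$, the noise has law $\nu_y=\mu_\theta(\,\cdot\mid A\oplus y)$, where $\theta_j=\ln\frac\alpha{1-\alpha}$ for all $j$. Let $\tau$ be the expected divergence of $\nu_Y$ from the product of its marginals. Write $Y_{-j}$ for $Y$ without its $j$th coordinate. Let $\pi_j\in[0,\frac12]$ be the smaller of the two conditional probabilities of $X_j$ given $Y_{-j}$, and let $\sigma_j=\pi_j*\alpha=\pi_j+\alpha(1-2\pi_j)$. As $N_j$ is independent of $(X,Y_{-j})$,
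\[
\phi=\tau+\sum_jI(N_j;Y)=\tau+\sum_j\bbE\big[h_2(\sigma_j)-h_2(\pi_j)\big].
\]
Next, give each coordinate its own noise level and differentiate $H(Y)=H(Y_{-j})+\bbE\,h_2(\sigma_j)$ with respect to the $j$th level, as in the generalized area theorem~\cite{MMRU09}. Summing over $j$,
\begin{equation}\label{eqn: deriv}
\phi'=\sum_j\bbE\Big[(1-2\pi_j)\ln\frac{1-\sigma_j}{\sigma_j}\Big].
\end{equation}
Since $h_2(\sigma)-h_2(\pi)-(\sigma-\pi)h_2'(\sigma)=d_2(\pi\,\|\,\sigma)$, we obtain
\begin{equation}\label{eqn: identity}
-\alpha^2\Big(\frac\phi\alpha\Big)'=\phi-\alpha\phi'=\tau+\sum_j\bbE\,d_2(\pi_j\,\|\,\sigma_j)\ \ge0.
\end{equation}

Suppose that $\phi(\alpha_0)<K\alpha_0k$, so that $k>0$. We may assume $\alpha_0<\frac1{2K}$, as otherwise there is nothing to prove. Fix $\alpha\in[\alpha_0,\frac1{2K}]$. By \eqref{eqn: identity},
\begin{equation}\label{eqn: assumed}
\phi'(\alpha)\le\phi(\alpha)/\alpha<Kk,\qquad\text{and hence}\qquad\phi(\alpha)\le k/2.
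\end{equation}

\paragraph{The gain at one noise level.}
Give coordinate $j$ the weight $w_j=(1-2\pi_j)^2$. We have $w_j\ge(1-2\sigma_j)^2\ge\ln2-h_2(\sigma_j)$, and $\sum_jH(Y_j\mid Y_{-j})\le H(Y)$. Therefore,
\begin{equation}\label{eqn: weight}
\sum_j\bbE\,w_j\ \ge\ n\ln2-H(Y)=k-\phi\ \ge\ k/2.
\end{equation}
Let $\ell_j=\ln\frac{1-\pi_j}{\pi_j}$ and $J=\lceil\log(8K)\rceil$. We sort the coordinates into the classes below. The class of $j$ depends only on $Y_{-j}$. The \emph{mass} of a class is the expected total weight of its members.
\begin{itemize}
\item[(a)] $\pi_j\le\alpha$. Here $\sigma_j\le2\alpha$, so $d_2(\pi_j\,\|\,\sigma_j)\ge(\sigma_j-\pi_j)^2/(2\sigma_j)\ge\alpha w_j/4$. Thus \eqref{eqn: identity} is at least $\alpha/4$ times the mass of this class.
\item[(b)] $\pi_j>\alpha$ and $\ell_j>2^J$. Here $\sigma_j\le2\pi_j$, so $\ln\frac{1-\sigma_j}{\sigma_j}\ge\ell_j-\ln4\ge4K$. All terms in \eqref{eqn: deriv} are nonnegative, so by \eqref{eqn: assumed} this class has mass at most $k/4$.
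\item[(c)] $\pi_j>\alpha$ and $\ell_j\le2^J$. We split these coordinates into classes $T_0,\dots,T_J$, placing $j$ in $T_r$ for the least $r\geq0$ with $\ell_j\le2^r$. For $j\in T_r$ we have $\ell_j^2/4^r\ge w_j/4$. For $r\ge1$ this follows from $w_j\le1$, and for $r=0$ from $\ell_j\ge2(1-2\pi_j)$.
\end{itemize}
Consider a coordinate $j$ of type (c). By Bayes' rule, the log-odds of $N_j$ given $Y$ are $\eta_j=\theta_j\pm\ell_j$. The plus sign occurs when $Y_j$ equals the value of $X_j$ that is less likely given $Y_{-j}$, which has conditional probability $\sigma_j$. Keeping only this case and using $\sigma_j\le2\pi_j$,
\[
\bbE[v(\eta_j)\mid Y_{-j}]\ \ge\ \sigma_j\cdot\frac{\alpha(1-\pi_j)}{\sigma_j}\cdot\frac{(1-\alpha)\pi_j}{\sigma_j}\ \ge\ \frac\alpha8.
\]
For each value of $Y$, apply Lemma~\ref{lem: product} to $\nu_Y$ and the product of its marginals, with $T=T_r$ and $L=2^r$. Averaging over $Y$, we get for every $r$ that
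\[
\tau\ \ge\ \frac1{640\,d^2}\sum_j\bbE\big[\ind\{j\in T_r\}\,w_j\,v(\eta_j)\big]\ \ge\ \frac\alpha{5120\,d^2}\sum_j\bbE\big[\ind\{j\in T_r\}\,w_j\big].
\]
By \eqref{eqn: weight} and (b), one of the $J+2$ classes (a), $T_0,\dots,T_J$ has mass at least $k/(4(J+2))$. Whichever it is, \eqref{eqn: identity} gives
\[
-\Big(\frac\phi\alpha\Big)'\ \ge\ \frac k{20480\,d^2(J+2)}\cdot\frac1\alpha.
\]

\paragraph{Adding up the gains.}
Integrating over $[\alpha_0,\frac1{2K}]$ and using $\phi\geq0$,
\[
Kk\ >\ \frac{\phi(\alpha_0)}{\alpha_0}\ \ge\ \frac k{20480\,d^2(J+2)}\ln\frac1{2K\alpha_0}.
\]
Hence $\ln(1/\alpha_0)<\ln(2K)+20480\,d^2K(J+2)$. Since $J+2\le7\log K$, this is at most $C_0\,d^2K\ln K$ for an absolute constant $C_0$.
\end{proof}

\section{Comparison with unrestricted codes}\label{sec: main}

Theorem~\ref{thm: noise} suggests a way to improve a code: let $\party{A}$ feed a noisy copy of $X^n$ to $g$, and use the result as the test channel in Han's scheme. The difficulty is that the noise changes $p_0$, and we have no control, uniform in $n$, over how $\Div(g,h)$ depends on $p_0$. Its dependence on $p_1$, in contrast, is controlled by a pointwise bound on the likelihoods. We therefore cancel the change in $p_0$ with public randomness, and let only $p_1$ move.

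\begin{theorem}[Bounded degree is suboptimal unless compression is free]\label{thm: main}
Let $p_0\ne p_1$ lie in $(0,1)$, and let $R\in(0,1)$ satisfy $E(R)<\Ds$. There is a constant $C=C(p_0,p_1,R)$ with the following property. For all $n,d\geq1$, if $g$ has degree at most $d$, $h$ is arbitrary, and $H(g(X^n)),H(h(Y^n))\le nR$, then
\[
\tfrac1n\Div(g,h)\ \le\ E(R)-e^{-Cd^2}.
\]
In particular, $E_d(R)\le\barE_d(R)\le E(R)-e^{-Cd^2}$.
\end{theorem}
\begin{proof}
Put $\Delta=\Ds-E(R)>0$ and $M=\max\big\{\frac{p_0}{p_1},\frac{1-p_0}{1-p_1}\big\}$, and set
\[
B=\frac{3M}{1-|\rho_0|},\qquad K=\max\Big\{2,\frac{2(B+1)}{R\Delta}\Big\},\qquad\alpha=\min\Big\{e^{-C_0d^2K\ln K},\ \frac{1-|\rho_0|}4\Big\}.
\]
Then $K\alpha\le1$, and $\alpha\ge e^{-Cd^2}$ for some $C=C(p_0,p_1,R)$. Also let
\[
t=\frac{2\alpha}{1-|\rho_0|}\in(0,\tfrac12],\qquad\epsilon=\frac{t\,|\rho_0|}{1-2\alpha}\in[0,1).
\]

\paragraph{The test channels.}
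The public variable $W$ marks each coordinate independently with probability $\epsilon$, and assigns an independent uniform bit $b_j$ to each marked coordinate. The agents form $\tilde X^n$ and $\tilde Y^n$ from their observations by overwriting each marked pair with $(b_j,b_j)$ if $\rho_0\ge0$, and with $(b_j,b_j\oplus1)$ if $\rho_0<0$. With $N^n\sim\Bern(\alpha)^{\otimes n}$ independent of everything else, let
\[
U=g(\tilde X^n\oplus N^n),\qquad V=h(\tilde Y^n).
\]

\paragraph{The exponent.}
Note that $(1-2\alpha)\epsilon=t|\rho_0|$ and $(1-2\alpha)(1-\epsilon)=1-t$. Under $\hyp=i$, the pair $(\tilde X^n\oplus N^n,\tilde Y^n)$ is therefore an i.i.d.\ doubly symmetric source of correlation $(1-t)\rho_i+t\rho_0$. For $i=0$, this is exactly the null distribution. For $i=1$, each coordinate has law $(1-t)\DSBS(p_1)+t\DSBS(p_0)$, which is pointwise at most $(1+tM)\DSBS(p_1)$. Hence
\[
\probP^0_{UV}=\probP^0_{g(X^n),h(Y^n)},\qquad\probP^1_{UV}\le(1+tM)^n\,\probP^1_{g(X^n),h(Y^n)}.
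\]
As $\log(1+tM)\le B\alpha$, we get
\begin{equation}\label{eqn: exponent}
D\big(\probP^0_{UV}\,\|\,\probP^1_{UV}\big)\ge\Div(g,h)-nB\alpha.
\end{equation}

\paragraph{The rates.}
The vectors $\tilde X^n\oplus N^n$ and $\tilde Y^n$ are uniform, so $H(U),H(V)\le nR$. The pair $(\tilde X^n\oplus N^n,\tilde X^n)$ has law $\DSBS(\alpha)^{\otimes n}$, so Theorem~\ref{thm: noise} gives
\[
H(U\mid X^n,W)=H(U\mid\tilde X^n)\ge K\alpha\,H(U).
\]
Consequently, with $R'=R(1-K\alpha/2)$,
\begin{equation}\label{eqn: rates}
I(U;X^n\mid W)+I(V;Y^n\mid W)\le(1-K\alpha)H(U)+H(V)\le2nR'.
\end{equation}

\paragraph{Spending the saved rate.}
By \eqref{eqn: exponent}, \eqref{eqn: rates} and Fact~\ref{fact: han}, we have $E(R')\ge\frac1n\Div(g,h)-B\alpha$. By concavity, the average slope of $E$ on $[R',R]$ is at least its average slope on $[R,1]$, which is $\Delta/(1-R)\ge\Delta$. Thus
\[
E(R)\ \ge\ E(R')+\frac{KR\Delta}2\,\alpha\ \ge\ \tfrac1n\Div(g,h)+\alpha.\qedhere
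\]
\end{proof}

The proof uses only that the cells of $g$ are $d$-varieties. It therefore also covers adaptive encoders, in which each transmitted bit is a polynomial of degree at most $d$ chosen as an arbitrary function of the earlier bits.

Combining our results with~\cite{CGT26}, for all distinct correlations in $(-1,1)$ with $\rho_0\rho_1\le0$ and all $R\in(0,1)$, we have
\[
R\,\Ds=E_1(R)\ <\ \barE_2(R)\ \le\ \barE_d(R)\ \le\ E(R)-e^{-Cd^2}\qquad(d\ge2).
\]
Since $E_d(R)\to E(R)$, both $E_d(R)$ and $\barE_d(R)$ increase strictly at infinitely many degrees.

This leaves two questions. We do not know the true order of $E(R)-E_d(R)$, which may be much larger than $e^{-Cd^2}$. We also do not know whether the lossless compression step in Theorem~\ref{thm: quad} can always be avoided when $p_1\neq\frac12$, for example when $p_1=1-p_0$.

\begin{thebibliography}{MMRU09}

\bibitem[AC86]{AC86} R.~Ahlswede and I.~Csisz\'ar. Hypothesis testing with communication constraints. \emph{IEEE Transactions on Information Theory} 32(4):533--542, 1986.

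\bibitem[Anc78]{Anc78} T.~C.~Ancheta, Jr. Bounds and techniques for linear source coding (Ph.D.\ thesis abstract). \emph{IEEE Transactions on Information Theory} 24(2):276, 1978.

\bibitem[CGT26]{CGT26} R.~D.~H.~Cung, A.~Girish, and E.~Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979, 2026.

\bibitem[CHLT19]{CHLT19} E.~Chattopadhyay, P.~Hatami, S.~Lovett, and A.~Tal. Pseudorandom generators from the second Fourier level and applications to AC0 with parity gates. In \emph{Proc.\ Innovations in Theoretical Computer Science (ITCS)}, 2019.

\bibitem[CT14]{CT14} V.~Chandar and A.~Tchamkerten. Most informative quantization functions. In \emph{Proc.\ Information Theory and Applications (ITA) Workshop}, 2014.

\bibitem[GCT26]{GCT26} A.~Girish, R.~D.~H.~Cung, and E.~Telatar. On the suboptimality of linear codes for binary distributed hypothesis testing. arXiv:2601.10526, 2026.

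\bibitem[HA98]{HA98} T.~S.~Han and S.~Amari. Statistical inference under multiterminal data compression. \emph{IEEE Transactions on Information Theory} 44(6):2300--2324, 1998.

\bibitem[Han87]{Han87} T.~S.~Han. Hypothesis testing with multiterminal data compression. \emph{IEEE Transactions on Information Theory} 33(6):759--772, 1987.

\bibitem[HK18]{HK18} E.~Haim and Y.~Kochman. On binary distributed hypothesis testing. arXiv:1801.00310, 2018.

\bibitem[HLPS19]{HLPS19} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz. Communication complexity of estimating correlations. In \emph{Proc.\ ACM Symposium on Theory of Computing (STOC)}, 2019. arXiv:1901.09100.

\bibitem[MMRU09]{MMRU09} C.~M\'easson, A.~Montanari, T.~Richardson, and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Transactions on Information Theory} 55(11):4793--4821, 2009.

\bibitem[Raz87]{Raz87} A.~A.~Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. \emph{Mathematical Notes} 41(4):333--338, 1987.

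\bibitem[Smo93]{Smo93} R.~Smolensky. On representations by low-degree polynomials. In \emph{Proc.\ IEEE Symposium on Foundations of Computer Science (FOCS)}, pages 130--138, 1993.

\bibitem[Wu26]{Wu26} Y.~Wu. Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey. arXiv:2608.22837, 2026.

\bibitem[WZ73]{WZ73} A.~D.~Wyner and J.~Ziv. A theorem on the entropy of certain binary sequences and applications: Part I. \emph{IEEE Transactions on Information Theory} 19(6):769--772, 1973.

\end{thebibliography}

\end{document}
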